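# SHORT STEPS GUARANTEE CONVERGENCE OF TSENG'S PROJECTION METHOD FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES ONLY ON FLAT OR TWO-DIMENSIONAL HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether Tseng's method, built from the metric projection and parallel transport, solves every solvable Lipschitz pseudomonotone variational inequality on a Hadamard manifold once the stepsize is short enough. The stepsize bound may depend on the problem and on a bounded set of feasible starting points. The answer is yes exactly when the manifold is flat or has dimension at most two. On every other Hadamard manifold we construct one problem for which each sufficiently short stepsize fails from an open set of starting points. On every nonflat surface we construct a problem for which the inertial viscosity version never converges to the viscosity solution, for any admissible parameters or starting points. Finally, a change in the correction step restores convergence to the viscosity solution, for short steps, on all Hadamard manifolds.

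2020 *Mathematics Subject Classification.* 47J25, 49J40, 53C20, 65K15.

*Key words and phrases.* variational inequality problem; Tseng's method; Hadamard manifold; viscosity method; curvature.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard manifold $\mathbb M$, let $F$ be a vector field, and write $\log_x=\exp_x^{-1}$. The variational inequality problem of Németh [11] is to find $p\in C$ with
$$\langle F(p),\log_p x\rangle\ge0\qquad\forall\,x\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,F)$.

In Euclidean space, Tseng's method [14] solves (1.1) for monotone $L$-Lipschitz fields with any stepsize below $1/L$, and pseudomonotonicity suffices [3]. Its transcription to manifolds is the map $T_\alpha$ given by
$$q=\exp_w(-\alpha F(w)),\qquad y=P_C(q),\qquad T_\alpha(w)=\exp_y\alpha\big(P_{y,w}F(w)-F(y)\big).\tag{1.2}$$
Here $P_C$ is the metric projection and $P_{y,w}$ is parallel transport from $w$ to $y$. This is the step of Chen, Liu and Chang [5], as stated in [1, Algorithm 1.1]. Related schemes appear in [2, 6, 8]. Abass and Oyewole [1] combined (1.2) with inertia, a nonexpansive map $S$, a contraction $f$ and a stepsize rule of the type in [10].

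**Algorithm 1.1.** Inertial viscosity Tseng method [1].

**Initialization:** Choose $\alpha_1>0$, $\mu,\theta\in(0,1)$ and $x_0,x_1\in C$. A fraction with zero denominator is read as $+\infty$.

**Step 1:** Set $\theta_n=\min\{\theta,\epsilon_n/d(x_n,x_{n-1})\}$ and $w_n=\exp_{x_n}(-\theta_n\log_{x_n}x_{n-1})$.

**Step 2:** Set $z_n=T_{\alpha_n}(w_n)$, and let $y_n$ be the projected point in (1.2).

**Step 3:** Set $\hat z_n=\exp_{z_n}((1-\delta_n)\log_{z_n}Sz_n)$ and $x_{n+1}=\exp_{\hat z_n}(\beta_n\log_{\hat z_n}f(x_n))$.

**Step 4:** Set $\alpha_{n+1}=\min\big\{\mu\,d(w_n,y_n)/\|P_{y_n,w_n}F(w_n)-F(y_n)\|,\ \alpha_n+\eta_n\big\}$.

We call the parameters *admissible* if $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $0<\epsilon_n=o(\beta_n)$, $\eta_n\ge0$, $\sum\eta_n<\infty$, and $\delta_n$ stays in a compact subset of $(0,1)$. Theorem 3.1 of [1] asserts that $x_n$ then converges to the *viscosity solution* $p=P_\Omega f(p)$, where $\Omega=\operatorname{Fix}(S)\cap VI(C,F)$.

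The proof of [1, Lemma 3.2] treats the vector
$$\Delta=\log_yq-\log_yw-P_{y,w}\log_wq\tag{1.3}$$
as zero. Linear identities of this kind are known to fail under curvature [9, 16], but that does not decide whether the method works. Indeed, $\Delta$ is small for short steps. For $C=\mathbb M$ it vanishes, and (1.2) becomes the corrected extragradient step of Zhang, Zhang and Sra [17]. Extragradient methods for unconstrained monotone problems have guarantees under curvature-dependent stepsize bounds [7, 17]. This leads to our question.

*When a constraint is active, does curvature only force shorter steps, or can it change the outcome for all short steps?*

We know of no earlier answer. Our contributions are as follows.

(i) On every nonflat $\mathbb M$ of dimension at least three, there is one problem for which every short stepsize has an open set of nonconvergent orbits (Theorem 3.1). Except possibly on three-dimensional hyperbolic space, this also happens for a monotone $C^1$ field.

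(ii) On surfaces, the iteration of (1.2) converges for short steps (Theorem 3.2).

(iii) On every nonflat surface, there is a problem for which no admissible run of Algorithm 1.1 converges to the viscosity solution (Theorem 3.3). With (i), this shows that [1, Theorem 3.1] fails on every nonflat Hadamard manifold.

(iv) Subtracting $\Delta$ from the correction restores that theorem for short steps (Theorem 3.4).

## 2. Preliminaries

Throughout, $\mathbb M$ is a smooth Hadamard manifold of finite dimension $m$.

**Definition 2.1.** A vector field $F$ is called, on a given convex set,

(i) *monotone* if $\langle F(x),\log_xy\rangle+\langle F(y),\log_yx\rangle\le0$;

(ii) *pseudomonotone* if $\langle F(x),\log_xy\rangle\ge0$ implies $\langle F(y),\log_yx\rangle\le0$;

(iii) *$L$-Lipschitz* if $\|P_{y,x}F(x)-F(y)\|\le L\,d(x,y)$.

A $C^1$ field is monotone if $\langle\nabla_hF,h\rangle\ge0$ for all $h$. Multiplying $F$ by a positive function preserves both pseudomonotonicity and $VI(C,F)$.

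**Proposition 2.1** (see [4, 13, 15]).

(i) $P_C$ is nonexpansive, and $y\in C$ equals $P_C(q)$ if and only if $\langle\log_yq,\log_yx\rangle\le0$ for all $x\in C$. Hence $y=w$ in (1.2) if and only if $w\in VI(C,F)$.

(ii) $\|\log_xy-\log_xz\|\le d(y,z)$. Consequently $d^2(x,p)\le\langle\log_xq,\log_xp\rangle+\langle\log_pq,\log_px\rangle$.

(iii) The function $\frac12d^2(\cdot,q)$ has gradient $-\log_xq$ and Hessian $H\ge I$ at $x$. If $q=\exp_xv$, then $Hv=v$ and $H=I+\frac13\mathcal R_v+O(\|v\|^3)$, where $\mathcal R_v=-R(\cdot,v)v$ is symmetric and positive semidefinite.

**Lemma 2.1** [12]. *Let $a_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$. If $\limsup b_{n_j}\le0$ along every subsequence with $\liminf(a_{n_j+1}-a_{n_j})\ge0$, then $a_n\to0$.*

**Lemma 2.2.** *For every $C^1$ field $X$ and every ball, there is a positive $C^1$ function $\varphi$, equal to $1$ on the ball, such that $\varphi X$ is Lipschitz on $\mathbb M$.*

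*Proof.* Let $r$ be the distance from the centre. Choose a continuous increasing $b(r)\ge1$ that bounds $\|X\|+\|\nabla X\|$ on the ball of radius $r$. For large $r$ take $\varphi=\int_r^\infty e^{-\tau}b(\tau)^{-1}d\tau$. Then $\nabla(\varphi X)$ is bounded. □

*Remark* 2.1. For $L$-Lipschitz $F$, Step 4 gives $\min\{\alpha_1,\mu/L\}\le\alpha_{n+1}\le\alpha_n+\eta_n$. Thus $\alpha_n$ has a positive limit, as in [1, Lemma 3.1]. If $\alpha_1+\sum\eta_n\le\mu/L$, then $\alpha_{n+1}=\alpha_n+\eta_n$ for all $n$.

## 3. Main results

The iterates may leave $C$, so we take $F$, $f$ and $S$ to be defined on all of $\mathbb M$.

**Assumption 3.1.**

- (B1) $C$ is closed and convex, $F$ is $L$-Lipschitz on $\mathbb M$ and pseudomonotone on $C$, and $VI(C,F)\ne\emptyset$.
- (B2) $f$ is a contraction with constant $k\in(0,1)$, $S$ is nonexpansive, and $\Omega\ne\emptyset$.

**Algorithm 3.1.** Corrected inertial viscosity Tseng method. Run Algorithm 1.1 with $T_\alpha$ replaced by
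$$\widetilde T_\alpha(w)=\exp_y\big(\log_yw-\log_yq-\alpha F(y)\big).$$

This step also uses one projection and two evaluations of $F$. It extends the correction of [17] to active constraints, and it equals $T_\alpha$ when $\mathbb M$ is flat.

For one step (1.2) and a solution $p$, we write
$$u=\log_yw,\quad v=\log_yq,\quad \ell=\log_yp,\quad e=\log_yT_\alpha(w),\quad g=-\langle v+\alpha F(y),\ell\rangle .$$
By (1.3), $e=u-v-\alpha F(y)+\Delta$, so $\widetilde T_\alpha(w)=\exp_y(e-\Delta)$.

**Lemma 3.1.** *For $w,y,q$ in a bounded set,*
$$\|\Delta\|=O\big(\|u\|\,d(w,q)\big)\qquad\text{and}\qquad\|\Delta\|=O\big(\|u\|(\|u\|+\|v\|)^2\big).$$

*Proof.* The vector $P_{w,y}\Delta$ is a smooth function of $w$, $\log_wy$ and $\log_wq$, and it vanishes when either of these two vectors does. This gives the first bound. For the second, let $\gamma:[0,1]\to\mathbb M$ be the geodesic from $y$ to $w$. Differentiating $P_{y,\gamma(t)}\log_{\gamma(t)}q$ gives
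$$\Delta=\int_0^1P_{y,\gamma(t)}\big(\operatorname{Hess}\tfrac12d^2(\cdot,q)-I\big)\gamma'(t)\,dt .$$
Now use Proposition 2.1(iii) and $d(\gamma(t),q)\le\|u\|+\|v\|$. □

**Lemma 3.2.** *Assume* (B1) *and let $\mathcal B\subset\mathbb M$ be bounded. There is $\bar\alpha>0$ such that, for $0<\alpha\le\bar\alpha$, $w\in\mathcal B$ and $p\in\mathcal B\cap VI(C,F)$,*
$$0\le-\langle v,\ell\rangle\le g,\qquad\langle u-e,\ell\rangle=-g-\langle\Delta,\ell\rangle,\tag{3.1}$$
$$d^2(T_\alpha w,p)\le d^2(w,p)-\tfrac12\|u\|^2-2g+2\|\Delta\|\|\ell\|,\tag{3.2}$$
$$d^2(\widetilde T_\alpha w,p)\le d^2(w,p)-\tfrac12\|u\|^2.\tag{3.3}$$

*Proof.* We have $\langle v,\ell\rangle\le0$ by Proposition 2.1(i), and $\langle F(y),\ell\rangle\le0$ by pseudomonotonicity. With the formula for $e$, this proves (3.1).

For $\alpha\le1$ all points involved lie in a fixed ball. Let $\zeta$ bound the Hessians of $\frac12d^2(\cdot,p)$ there. For $e'=e$ or $e'=e-\Delta$, Taylor's formula and Proposition 2.1(ii) give
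$$d^2(\exp_ye',p)\le\|\ell\|^2-2\langle e',\ell\rangle+\zeta\|e'\|^2\le d^2(w,p)-\|u\|^2+2\langle u-e',\ell\rangle+\zeta\|e'\|^2 .$$
Since $\|e\|\le\alpha L\|u\|$ and $\|\Delta\|=O(\alpha)\|u\|$, we have $\zeta\|e'\|^2\le\frac12\|u\|^2$ for small $\alpha$. Both inequalities now follow from (3.1). □

The error in (3.2) is linear in $\|u\|$, whereas the gain $\frac12\|u\|^2$ is quadratic. To see whether the error can accumulate, we expand $T_\alpha$ near a solution. In normal coordinates, we identify points and tangent vectors with their components and write $|\cdot|$ for the Euclidean norm.

**Lemma 3.3.** *Let $F$ be locally Lipschitz and $p\in VI(C,F)$. Let $H_\alpha$ be the Hessian at $p$ of $\frac12d^2(\cdot,q_0)$, where $q_0=\exp_p(-\alpha F(p))$. In normal coordinates at $p$, as $w\to0$ and uniformly for bounded $\alpha$, we have $|y|=O(|w|)$ and*
$$\log_yq+\alpha F(w)=H_\alpha(w-y)+O(|w|^2),\tag{3.4}$$
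$$T_\alpha(w)=y+\alpha(F(w)-F(y))+O(|w|^2).\tag{3.5}$$

*Proof.* Since $P_C(q_0)=p$, we have $|y|\le d(q,q_0)=O(|w|)$. The Christoffel symbols are $O(|x|)$, so the $x$-derivative of the components of $\log_xq$ at $(0,q_0)$ is $-H_\alpha$. Expanding $\log_yq-\log_wq$ gives (3.4). For the same reason $P_{y,w}=I+O(|w|^2)$. Together with $\exp_ye=y+e+O(|e|^2)$, this gives (3.5). □

**Theorem 3.1.** *Let $\mathbb M$ be nonflat and $m\ge3$. There are a compact convex set $C$, a $C^1$ field $F$ that is pseudomonotone and Lipschitz on all of $\mathbb M$, and $\bar\alpha>0$, with the following properties.*

(i) *$VI(C,F)$ is a single point $p$.*

(ii) *For every $\alpha\in(0,\bar\alpha]$ there is a compact set $K_\alpha\not\ni p$ such that $K_\alpha\cap C$ has nonempty interior and $T_\alpha(K_\alpha)\subset\operatorname{int}K_\alpha$.*

*Unless $m=3$ and the curvature is constant, $F$ may instead be taken $C^1$ and monotone on $\mathbb M$. This monotone field is also globally Lipschitz if the curvature is bounded below.*

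*Proof.* The field will rotate slowly along a two-dimensional face of $C$. The correction step pushes the iterate off the face, and curvature turns that displacement into an outward drift.

**Step 1: the linear data.** Choose $p$ and a unit vector $\nu\in T_p\mathbb M$ with $\mathcal R:=\mathcal R_\nu\ne0$. Let $e_1,e_2\perp\nu$ be orthonormal eigenvectors of $\mathcal R$ with eigenvalues $\kappa_1>0$ and $\kappa_2\ge0$. If $m=3$ and the curvature is not constant, Schur's theorem allows us to arrange $\kappa_1\ne\kappa_2$.

Put $V_1=\operatorname{span}(e_1,e_2)$ and $V_2=V_1^\perp$. Subscripts $1,2$ will denote the corresponding components and blocks. Let $J_0e_1=e_2$, $J_0e_2=-e_1$ and $J_0=0$ on $V_2$. Let $H$ be the Hessian at $p$ of $\frac12d^2(\cdot,\exp_p\alpha\nu)$. It is smooth in $\alpha$, and
$$Q:=H_{11}^{-1}=I-\tfrac{\alpha^2}3\mathcal R_{11}+O(\alpha^3),\qquad H_{12}=O(\alpha^3).$$

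Consider $A=A^0-\nu c^{\top}$, where $c\in V_1$ and $A^0$ is skew with $A^0_{11}=0$. For small $\alpha$ define
$$E=\alpha(I-Q)A_{12}+QH_{12},\qquad W=\alpha A_{22}+\alpha A_{21}Q(\alpha A_{12}-H_{12}),$$
$$\Pi=Q-\alpha E(I-W)^{-1}A_{21}Q .$$
Then $E=O(\alpha^3)$, $W=O(\alpha)$ and $\Pi\to I$ as $\alpha\to0$. Since $Q$ is symmetric,
$$\chi(\alpha):=\operatorname{tr}(\Pi J_0)=-\alpha\operatorname{tr}\big(E(I-W)^{-1}A_{21}QJ_0\big).$$
We choose $A^0$ and $c$ so that the Taylor series of $\chi$ at $0$ is nonzero.

*Case $m=3$.* Here $V_2=\mathbb R\nu$, so $H_{12}=0$. For $A^0=b\nu^\top-\nu b^\top$ with $b\in V_1$,
$$\chi(\alpha)=\tfrac{\alpha^4}3\langle b+c,J_0\mathcal Rb\rangle+O(\alpha^5).$$
If $\kappa_1\ne\kappa_2$, take $b=e_1+e_2$ and $c=0$, which makes the inner product $\kappa_1-\kappa_2$. Otherwise take $b=e_1$ and $c=e_2$, which makes it $\kappa_1$.

*Case $m\ge4$.* Take $c=0$ and a map $B:V_2\to V_1$ with $BB^\top=I$. Put $A_{12}=\sigma B$, $A_{21}=-\sigma B^\top$ and $A_{22}=\sigma B^\top J_0B$. The coefficient of $\alpha^5$ in $\chi$ is a cubic polynomial in $\sigma$ with leading coefficient
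$$\tfrac13\operatorname{tr}(\mathcal R_{11}J_0^2)=-\tfrac13(\kappa_1+\kappa_2)\ne0 .$$
Fix $\sigma$ that is not a root.

In all cases $\chi$ has a constant nonzero sign for small $\alpha>0$. Choose $J=\pm J_0$ so that
$$\operatorname{tr}(-\Pi J)>0\quad\text{and}\quad\det(-\Pi J)>0\qquad\text{on }V_1,\text{ for all small }\alpha>0.\tag{3.6}$$

**Step 2: the problem.** Choose an orthonormal basis $e_3,\dots,e_m$ of $V_2$ in which all coordinates of $\nu$ are positive, and use the resulting normal coordinates $x^1,\dots,x^m$ at $p$. We have $\operatorname{Hess}x^i=O(|x|)$ and $\operatorname{Hess}|x|^3\ge3|x|I$. Hence the functions $\psi_i=x^i+a|x|^3$ are convex on the unit ball for a large constant $a$.

For $|x|<1$ put $\omega(r)=1/\ln(1/r)$ and
$$G(x)=\omega(|x|)Jx+\omega(|x|)^2x,\qquad X_0(x)=-\nu+A^0x+G(x).$$
Since $r\omega'=\omega^2$, the map $G$ is $C^1$ with $DG=O(\omega(|x|))$ near $0$. Since $Jx\perp x$, we have $|(x\cdot h)(Jx\cdot h)|\le\frac12|x|^2|h|^2$, and so $h\cdot DG\,h\ge\frac12\omega^2|h|^2$. Therefore
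$$\langle\nabla_hX_0,h\rangle\ge\big(\tfrac12\omega(|x|)^2-O(|x|)\big)|h|^2 .$$
Fix a small $r_0$ such that the coefficient on the right is positive for $0<|x|\le4r_0$, and set
$$C=\{x:\ |x|\le r_0,\ \psi_i(x)\le0\ \text{ for }3\le i\le m\}.$$

To extend $X_0$, take a smooth cutoff $\phi_1$ equal to $1$ on $[0,2r_0]$ and to $0$ beyond $3r_0$. Take a smooth nondecreasing $\phi_2$ that vanishes on $[0,r_0]$, is constant beyond $4r_0$, and has $\phi_2,\phi_2'>0$ on $[2r_0,3r_0]$. With $r=|x|$, the covariant derivative of $\phi_2(r)\operatorname{grad}r$ is at least $\min\{\phi_2',\phi_2/r\}I$. Hence
$$X=\phi_1(r)X_0+a'\phi_2(r)\operatorname{grad}r$$
is monotone on $\mathbb M$ for large $a'$. It is globally Lipschitz if the curvature is bounded below, by Hessian comparison.

Let $F=\varphi\,e^{c\cdot x}X$, with $\varphi$ from Lemma 2.2 equal to $1$ near $p$. When $c=0$ we may instead take $F=X$. In both cases $F$ is pseudomonotone and
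$$F(x)=-\nu+Ax+G(x)+O(|x|^2).$$
Points of $C$ have $x^i\le0$ for $i\ge3$, so $p$ is a solution. It is the only one because $X$ is strictly monotone on $C$. This proves (i).

**Step 3: one iteration.** Write $w=(t,s)\in V_1\oplus V_2$ and let
$$\Gamma=\{(t,s):\ 0<|t|\le\alpha^4,\ |s|\le\alpha\,\omega(|t|)\,|t|\}.$$
For $w\in\Gamma$ put $r=|t|$, $\omega=\omega(r)$ and $\varrho=\alpha^2\omega^2r$. All $O$-constants below are independent of $w$ and of small $\alpha$. Since $r\le\alpha^2\sqrt r\le\alpha^2\omega^2$, we have $|w|^2=O(\varrho)$. Also, $G$ is $O(\omega)$-Lipschitz on a ball of radius $O(r)$ containing $t$, $w$ and $y$.

We have $|y|<r_0$ and $\operatorname{grad}\psi_i(y)=e_i+O(r^2)$. The optimality conditions for the projection therefore read
$$\log_yq=\sum_{i\ge3}\lambda_i\operatorname{grad}\psi_i(y),\qquad\lambda_i\ge0,\qquad\lambda_i\psi_i(y)=0 .$$
By (3.4), $\log_yq=\alpha\nu+O(r)$, so every $\lambda_i$ is positive. Thus all constraints are active, $y_2=O(r^3)$, and $(\log_yq)_1=O(r^2)$. The $V_1$-component of (3.4) now gives
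$$(w-y)_1=Q(\alpha A_{12}-H_{12})s+\alpha QG(t)+O(\varrho).$$
In particular $|w-y|=O(\alpha\omega r)$. By (3.5), the point $z=T_\alpha(w)$ equals $y+\alpha A(w-y)+O(\varrho)$. That is,
$$z_1=t+Es-\alpha QG(t)+O(\varrho),\qquad z_2=Ws+\alpha^2A_{21}QG(t)+O(\varrho).\tag{3.7}$$

**Step 4: $T_\alpha(\Gamma)\subset\operatorname{int}\Gamma$.** From (3.7),
$$z_1=(1-\alpha\omega^2)t-\alpha\omega Jt+O(\alpha^2\omega r),\qquad z_2=O(\alpha^2\omega r).$$
For small $\alpha$ it follows that $r/2<|z_1|<2r$ and $|z_2|<\alpha\,\omega(|z_1|)|z_1|$. It remains to show that $|z_1|<\alpha^4$. This is clear if $r\le\alpha^4/2$. Otherwise $\omega\ge1/\ln(2\alpha^{-4})$, so $\alpha/\omega$ is small and
$$|z_1|\le r\big(1-\alpha\omega^2+O(\alpha^2\omega)\big)<r .$$
We now fix $\bar\alpha$ so that (3.6) and Steps 3 and 4 hold for all $\alpha\le\bar\alpha$.

**Step 5: repulsion.** Fix $\alpha\le\bar\alpha$ and define $\xi(w)=t+E(I-W)^{-1}s$. On $\Gamma$ we have $\xi(w)=t+O(\alpha\omega r)$. The terms containing $s$ cancel in $\xi(z)-\xi(w)$, so (3.7) gives
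$$\xi(z)=\xi(w)-\alpha\Pi G(t)+O(\varrho)=\xi(w)-\alpha\omega\,\Pi J\xi(w)+O(\omega^2r).$$
By (3.6), both eigenvalues of $-\Pi J$ have positive real part. Hence $V_1$ carries an inner product with $\langle-\Pi J\xi,\xi\rangle_*\ge c_1|\xi|_*^2$, where $c_1>0$. The function $\Lambda(w)=|\xi(w)|_*$ is comparable to $r$ on $\Gamma$, and
$$\Lambda(z)\ge(1+c_1\alpha\omega-c_2\omega^2)\Lambda(w),$$
with constants that may depend on $\alpha$. Since $\omega(r)\to0$ as $r\to0$, there is $r_\alpha>0$ such that $\Lambda(z)>\Lambda(w)$ whenever $r\le r_\alpha$. For $r\ge r_\alpha$, Step 4 bounds $\Lambda(z)$ below by a positive constant.

Thus, for small $\rho>0$, the compact set $K_\alpha=\{w\in\Gamma:\Lambda(w)\ge\rho\}$ is mapped into its interior. For small $t\neq0$, the point $(t,-\frac\alpha2\omega(|t|)|t|\nu)$ is interior to both $\Gamma$ and $C$. Taking $\rho$ below the value of $\Lambda$ at this point proves (ii). □

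**Corollary 3.1.** *For the globally Lipschitz problem of Theorem 3.1, let $S$ be the identity, let $f$ be any contraction, and let $\alpha_1<\min\{\bar\alpha,\mu/L\}$. There is $\delta>0$ such that every admissible run of Algorithm 1.1 with $x_0=x_1\in K_{\alpha_1}\cap C$ and with $\sup\beta_n$, $\sup\epsilon_n$, $\sum\eta_n$ at most $\delta$ satisfies $\liminf d(x_n,p)>0$.*

*Proof.* For small $\delta$, Remark 2.1 gives $|\alpha_n-\alpha_1|\le\delta$. Moreover,
$$d(x_n,w_n)\le\epsilon_n,\qquad d(w_{n+1},z_n)\le\beta_nd(z_n,f(x_n))+\epsilon_{n+1}.$$
The map $(\alpha,w)\mapsto T_\alpha(w)$ is continuous, and $T_{\alpha_1}(K_{\alpha_1})$ has positive distance from the complement of $K_{\alpha_1}$. For small $\delta$, induction therefore gives $w_n\in K_{\alpha_1}$ for all $n$. □

*Remark* 3.1. The set $K_\alpha$ lies within $2\alpha^4$ of $p$. So Theorem 3.1 rules out convergence to the solution, but it does not rule out good approximation.

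The construction used three orthogonal directions: the normal to $C$, the direction to the solution, and the direction of motion. A surface has no room for them.

**Theorem 3.2.** *Let $m\le2$, assume* (B1)*, and let $\mathcal B_0\subset C$ be bounded. There is $\bar\alpha>0$ such that, for every $x_1\in\mathcal B_0$ and every nondecreasing sequence $\alpha_n\in(0,\bar\alpha]$, the iterates $x_{n+1}=T_{\alpha_n}(x_n)$ converge to a point of $VI(C,F)$.*

*Proof.* Any three vectors in a Euclidean plane satisfy
$$\|u\|\|v\|\|\ell\|\le|\langle u,v\rangle|\,\|\ell\|+|\langle v,\ell\rangle|\,\|u\|+|\langle u,\ell\rangle|\,\|v\|.\tag{3.8}$$
Indeed, let $a,b$ be the oriented angles of $u,\ell$ from a normal to $v$. Then
$$|\sin a|+|\sin b|+|\cos(a-b)|\ge|\sin(a-b)|+|\cos(a-b)|\ge1 .$$

Fix a solution $p_0$, and let $\mathcal B$ be the closed ball about $p_0$ of radius $1+\sup_{\mathcal B_0}d(\cdot,p_0)$. Suppose that $x_1,\dots,x_N\in\mathcal B$, and let $p$ be any solution in $\mathcal B$. Attach the index $n$ to the quantities of the step from $w=x_n$, and put
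$$h_n=\|u_n\|\|v_n\|\|\ell_n\| .$$
The $O$-constants below do not depend on $N$, $p$, $x_1$ or the stepsizes.

Let $M_0$ bound $\|F\|$ on $\mathcal B$, and let $\bar\alpha L\le\frac12$. If $d(x_n,C)\le\bar\alpha M_0$, then $\|u_n\|,\|v_n\|\le2\bar\alpha M_0$ and $d(x_{n+1},C)\le\|e_n\|\le\bar\alpha M_0$. By induction, $\|u_n\|$ and $\|v_n\|$ are $O(\bar\alpha)$. The second bound of Lemma 3.1 gives $\|\Delta_n\|\|\ell_n\|=O(\bar\alpha)(\|u_n\|^2+h_n)$. For small $\bar\alpha$, (3.2) becomes
$$d^2(x_{n+1},p)\le d^2(x_n,p)-\tfrac13\|u_n\|^2-2g_n+O(\bar\alpha)h_n.\tag{3.9}$$

We next bound $\sum h_n$. By (3.1),
$$|\langle v_n,\ell_n\rangle|\le g_n,\qquad|\langle u_n,\ell_n\rangle|\le g_n+O(\bar\alpha)\|u_n\|\|\ell_n\| .$$
So (3.8) yields
$$h_n\le|\langle u_n,v_n\rangle|\,\|\ell_n\|+O(\bar\alpha)(g_n+h_n).\tag{3.10}$$

For $n\ge2$ put
$$\sigma_n=\|u_{n-1}\|+\alpha_n-\alpha_{n-1},\qquad b_n=\log_{y_n}y_{n-1},\qquad v_n'=P_{y_n,y_{n-1}}v_{n-1}.$$
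Since $d(x_n,x_{n-1})\le2\|u_{n-1}\|$, we have $\|b_n\|\le d(q_n,q_{n-1})=O(\sigma_n)$. Hence $\|v_n-v_n'\|$ and $\|\ell_n\|-\|\ell_{n-1}\|$ are also $O(\sigma_n)$.

The projection inequalities at $y_n$ and $y_{n-1}$ say that $\langle v_n,b_n\rangle\le0\le\langle v_n',b_n\rangle$. Therefore
$$|\langle v_n,b_n\rangle|\le\|v_n-v_n'\|\|b_n\|=O(\sigma_n^2).$$
Also $\|u_n-b_n\|\le d(x_n,y_{n-1})\le\bar\alpha L\|u_{n-1}\|$. Combining these bounds,
$$|\langle u_n,v_n\rangle|\,\|\ell_n\|\le O(\sigma_n^2)+\bar\alpha L\|u_{n-1}\|\|v_n\|\|\ell_n\|\le O(\sigma_n^2)+\bar\alpha Lh_{n-1}.$$

Insert this in (3.10) and sum. Since $h_1=O(\bar\alpha^2)$ and $\sum(\alpha_n-\alpha_{n-1})^2\le\bar\alpha^2$, for small $\bar\alpha$ we obtain
$$\sum_{n\le N}h_n=O\Big(\bar\alpha^2+\sum_{n\le N}(\|u_n\|^2+g_n)\Big).\tag{3.11}$$
Summing (3.9) and decreasing $\bar\alpha$ once more gives
$$d^2(x_{N+1},p)+\sum_{n\le N}\big(\tfrac14\|u_n\|^2+g_n\big)\le d^2(x_1,p)+1.\tag{3.12}$$

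With $p=p_0$, this shows that $x_{N+1}\in\mathcal B$. Thus (3.11) and (3.12) hold for all $N$. It follows that $\|u_n\|\to0$, and that $\sum h_n<\infty$ for every solution $p\in\mathcal B$.

Since $\alpha_n$ has a positive limit, any cluster point $p$ of $\{x_n\}$ is a solution by Proposition 2.1(i). By (3.9), $d(x_n,p)$ converges for this $p$, and its limit must be $0$. □

Although the plain iteration converges on surfaces, curvature still disturbs the selection made by the viscosity term. The next result has no restriction on the stepsize.

**Theorem 3.3.** *On every nonflat Hadamard surface there are a closed half-plane $C$, a field $F$ that is pseudomonotone and Lipschitz on $\mathbb M$, and a constant map $f$ with value in $C$, such that the following holds when $S$ is the identity. The set $\Omega$ is a complete geodesic, and no admissible run of Algorithm 1.1, from any starting points, converges to the viscosity solution.*

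*Proof.* Take global Fermi coordinates $(t,s)$ about a geodesic $\{t=0\}$, with Gaussian curvature $K(0,0)<0$. The metric is $dt^2+j^2ds^2$, where $j_{tt}=-Kj$, $j(0,s)=1$ and $j_t(0,s)=0$. The lines $s=\text{const}$ are geodesics. The unit field $\nu=j^{-1}\partial_s$ satisfies
$$\nabla_{\partial_t}\nu=0,\qquad\nabla_\nu\nu=-\kappa\,\partial_t,\qquad\kappa:=j_t/j .$$

A geodesic tangent to one of these lines coincides with it. So along any geodesic, $s'$ is either identically zero or never zero. Hence $C=\{s\le0\}$ is convex, $-\nu$ is pseudomonotone, and $VI(C,-\nu)=\{s=0\}$.

Fix $p=(t_0,0)$ with $t_0>0$ so small that $K(p)<0$. Then $\kappa(p)>0$. Let $F=-\varphi\nu$, with $\varphi$ from Lemma 2.2 equal to $1$ near $p$. Let $f\equiv a:=\exp_p(-b\nu)$ with $b>0$. Then $\Omega=\{s=0\}$ and the viscosity solution is $p$.

Suppose that a run converges to a point $x^*\in\Omega$ near which $\varphi=1$. Let $\alpha=\lim\alpha_n>0$, and put
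$$H=\langle H_\alpha\partial_t,\partial_t\rangle,\qquad E=\alpha\kappa(x^*)(1-1/H),$$
where $H_\alpha$ is the Hessian of Lemma 3.3 at $x^*$. We claim that
$$\langle\log_{x^*}a,\ \partial_t+E\nu\rangle=0.\tag{3.13}$$

Use normal coordinates $w=(w',w'')$ at $x^*$ with axes $\partial_t,\nu$. For $w$ near $x^*$, the point $q$ lies outside $C$, and $y$ is its orthogonal projection onto $\Omega=\{w''=0\}$. Thus $T$ is jointly smooth in the stepsize and the point near $(\alpha,x^*)$. It fixes the points of $\Omega$.

We have $F(w)=(\kappa(x^*)w'',-1)+O(|w|^2)$. So (3.4) gives $y=(w'-\alpha\kappa(x^*)w''/H,\,0)+O(|w|^2)$, and (3.5) shows that the derivative of $T_\alpha$ at $x^*$ is $w\mapsto(w'+Ew'',0)$. Expanding about the fixed point $(w_n',0)$ gives
$$z_n=(w_n'+Ew_n'',\,0)+o(|w_n''|).$$
Steps 3 and 1 of the algorithm give
$$w_{n+1}=z_n+\beta_n\log_{x^*}a+o(\beta_n+\beta_{n+1}).$$

Hence $|w_{n+1}''|\le\frac12|w_n''|+O(\beta_n+\beta_{n+1})$ for large $n$, so $\sum_{n\le N}|w_n''|=O(\sum_{n\le N}\beta_n)$. The linear function $\xi(w)=w'+Ew''$ satisfies
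$$\xi(w_{n+1})-\xi(w_n)=\beta_n\,\xi(\log_{x^*}a)+o\big(|w_n''|+\beta_n+\beta_{n+1}\big).$$
Sum over $n\le N$ and divide by $\sum_{n\le N}\beta_n$, which tends to infinity. The left side tends to $0$, which proves (3.13).

For $x^*=p$, equation (3.13) says that $bE=0$. However, $H=\alpha Y'(\alpha)/Y(\alpha)$, where $Y''=-KY$, $Y(0)=0$ and $Y'(0)=1$ along the unit-speed geodesic from $\exp_p\alpha\nu$ to $p$. The function $Y$ is convex, and strictly convex near $\alpha$. So $H>1$ and $E>0$, a contradiction. □

We now show that removing $\Delta$ cures both failures. After (3.3), the proof follows the usual viscosity argument, as in [1, 12].

**Theorem 3.4.** *Let $\mathbb M$ be any Hadamard manifold and assume* (B1)*,* (B2)*. Then $\Omega$ is closed and convex, so the viscosity solution $p$ exists and is unique. For every bounded $\mathcal B_0\subset C$ and every $N>0$ there is $\bar\alpha>0$ such that each admissible run of Algorithm 3.1 with $x_1\in\mathcal B_0$, $\epsilon_n\le N\beta_n$ and $\alpha_1+\sum\eta_n\le\bar\alpha$ converges to $p$.*

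*Proof.* Let $w$ lie on the geodesic segment between two points $p_1,p_2\in VI(C,F)$. If $w$ were not a solution, (3.3) would give $d(\widetilde T_\alpha w,p_1)+d(\widetilde T_\alpha w,p_2)<d(p_1,p_2)$ for small $\alpha$, which is impossible. So the closed set $VI(C,F)$ is convex. Since $\operatorname{Fix}(S)$ is closed and convex, so is $\Omega$, and $P_\Omega f$ is a contraction.

Put
$$\rho=\max\Big\{\sup_{\mathcal B_0}d(\cdot,p),\ \frac{d(f(p),p)+N}{1-k}\Big\},$$
and take $\bar\alpha$ from Lemma 3.2 for the closed ball of radius $\rho+N$ about $p$. If $d(x_n,p)\le\rho$, then $d(\hat z_n,p)\le d(z_n,p)\le d(w_n,p)\le\rho+N\beta_n$. Hence
$$d(x_{n+1},p)\le\beta_n\big(k\rho+d(f(p),p)\big)+(1-\beta_n)(\rho+N\beta_n)\le\rho .$$
So all sequences are bounded, and (3.3) holds at every step.

Set $a_n=d^2(x_n,p)$ and
$$D_n=\tfrac12d^2(w_n,y_n)+\delta_n(1-\delta_n)d^2(z_n,Sz_n),\qquad c_n=\langle\log_{\hat z_n}f(x_n),\log_{\hat z_n}p\rangle .$$
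By (3.3) and the strong convexity of $d^2(\cdot,p)$, we have $d^2(\hat z_n,p)\le a_n-D_n+o(\beta_n)$. Taylor's formula at $\hat z_n$ then gives
$$a_{n+1}\le a_n-D_n-2\beta_nc_n+o(\beta_n).\tag{3.14}$$
Thus the recursion of Lemma 2.1 holds with $\gamma_n=(1-k)\beta_n$ and $b_n=a_n-2c_n/(1-k)+o(1)$.

Along a subsequence with $\liminf(a_{n+1}-a_n)\ge0$, (3.14) forces $D_n\to0$. Suppose that $x_n\to x$ along a further subsequence. Since $d(z_n,y_n)=O(d(w_n,y_n))$, the points $w_n,y_n,z_n,\hat z_n$ also tend to $x$. Then $Sx=x$, and $x\in VI(C,F)$ by Remark 2.1 and Proposition 2.1(i). By Proposition 2.1(ii) and (i),
$$\lim c_n=\langle\log_xf(x),\log_xp\rangle\ge\langle\log_xf(p),\log_xp\rangle-k\,d^2(x,p)\ge(1-k)d^2(x,p).$$
Hence $\limsup b_n\le0$ along the original subsequence, and Lemma 2.1 gives $a_n\to0$. □

**Corollary 3.2.** *Let $\mathbb M$ be a Hadamard manifold.*

(i) *The conclusion of Theorem 3.2 holds for all problems satisfying* (B1) *if and only if $\mathbb M$ is flat or $m\le2$.*

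(ii) *The conclusion of Theorem 3.4 holds for Algorithm 1.1 and all problems satisfying* (B1)*,* (B2) *if and only if $\mathbb M$ is flat.*

*Proof.* If $\mathbb M$ is flat, then $T_\alpha=\widetilde T_\alpha$. In this case Theorem 3.4 gives (ii). For (i), inequality (3.3) shows that the iterates are Fejér monotone and that their cluster points are solutions, so they converge. The nonflat cases are covered by Theorems 3.1–3.3 and Corollary 3.1. □

## 4. Numerical examples

The experiments in [1] take place on a one-dimensional manifold, where $\Delta=0$. The two examples below have curvature $-1$. Their values are evaluated from closed formulas, not from simulations.

**Example 4.1.** In the hyperbolic plane, the construction of Theorem 3.3 has $j=\cosh t$, $\kappa=\tanh t$ and $H=\alpha\coth\alpha$. Every $t_0>0$ is allowed. The field $F=-\nu$ is already $1$-Lipschitz, so we take $\varphi\equiv1$.

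Apply hyperbolic trigonometry to the right triangle with vertices $(t,0)$, $p$ and $a$. Condition (3.13) becomes
$$\sinh(t_0-t)=(\alpha-\tanh\alpha)\tanh b\,\tanh t .$$
This equation has exactly one root $t^*$, and $0<t^*<t_0$. So $(t^*,0)$ is the only solution to which Algorithm 1.1 can converge when its stepsizes tend to $\alpha$. For $t_0=b=1$ we obtain:

| limiting stepsize $\alpha$ | 0.1 | 0.5 | 0.9 |
|---|---|---|---|
| distance from $(t^*,0)$ to $p$ | 0.00019 | 0.0217 | 0.100 |

**Example 4.2.** If the problem may depend on the stepsize, instability occurs with analytic data. In four-dimensional hyperbolic space, write $T_p\mathbb M=\mathbb C\oplus\mathbb C$ and let $C=\exp_p(\mathbb C\oplus0)$. Let $F$ be the Killing field with $F(p)=(0,-b)$ and
$$\nabla F(p)=\begin{pmatrix}i\omega&1\\-1&i\end{pmatrix},$$
where $b,\omega>0$ are constants. This field is monotone and Lipschitz on bounded sets. Its tangential part on $C$ is a rotation about $p$, so $p$ is the only solution.

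Put $\tau=\tanh(\alpha b)/(\alpha b)<1$. Lemma 3.3 gives
$$DT_\alpha(p)=\begin{pmatrix}1-i\tau\alpha\omega(1-i\alpha\omega)&\alpha-\tau\alpha(1-i\alpha\omega)\\-i\tau\alpha^2\omega&i\alpha-\tau\alpha^2\end{pmatrix}.$$
As $\omega\to0$, the eigenvalue near $1$ satisfies
$$|\lambda|=1+\frac{\tau(1-\tau)\alpha^4}{(1+\tau\alpha^2)^2+\alpha^2}\,\omega+O(\omega^2).$$
So for every $\alpha>0$, the solution is an unstable fixed point when $\omega$ is small.

For $\alpha=\tau=\frac12$ and $\omega=0.05$, we have $\alpha\|\nabla F(p)\|<0.84$ and $|\lambda|\approx1.00033$. The flat value $\tau=1$ gives $|\lambda|\approx0.99979$.

## 5. Conclusion

In this article, we determined the Hadamard manifolds on which short steps make the projected Tseng method converge for all solvable Lipschitz pseudomonotone problems. They are the flat manifolds and the surfaces. For convergence of Algorithm 1.1 to the viscosity solution, only the flat manifolds remain. Algorithm 3.1 has this property on every Hadamard manifold, with the same number of projections and field evaluations.

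Two points are left open. We have not decided whether Theorem 3.1 holds with a monotone field on three-dimensional hyperbolic space. Also, the bounds $\bar\alpha$ in Theorems 3.2 and 3.4 depend on the data, and we do not claim that the self-adaptive rule finds them.
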